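# On the Minimax Regret for Multi-Armed Bandits with Expert Advice and Finitely Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-armed bandits with expert advice when the player sees the advice before acting, the rounds are i.i.d., and the advice vector takes at most $S$ values. Let $K$, $N$ and $T$ be the numbers of arms, experts and rounds, and let $L=\log(N/K)$. The known regret bounds for this problem are $O(\sqrt{KT\min\{S,L\}})$ and $\Omega(\sqrt{KT\min\{S,\log N/\log K\}})$. We show that neither is tight in general. For $N\ge K\log^2K$ and $T\ge 2KL$, the minimax regret is
$$\Theta\left(\sqrt{KT\,\min\left\{S,\ 1+\frac{L}{\max\{1,\log(KL/S)\}}\right\}}\right).$$
The upper bound is attained by a new algorithm that improves on the known guarantees by a factor of up to $\sqrt{\log K}$. We also show that this improvement can disappear if the losses are adaptive or if the player must choose an expert before seeing the advice.

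## 1 Introduction

In multi-armed bandits with expert advice (BwE) [Auer et al., 2002], a player chooses among $K$ arms and competes with the best of $N$ experts. Write $\log_+x=\max\{1,\log x\}$ and $L=\log_+(N/K)$.

Two rates have been proposed for this problem. Kale [2014] proved an upper bound of $O(\sqrt{KTL})$. Agarwal et al. [2012] and Seldin and Lugosi [2016] proved lower bounds of $\Omega(\sqrt{KT\log N/\log K})$, and the latter authors conjectured that this smaller rate is optimal.

Ito [2024, Theorem 2] showed that Kale's rate is optimal on i.i.d. instances for a *restricted* player, who commits to an expert before seeing the advice. Cesa-Bianchi et al. [2024] obtained the same bound under a stronger restriction. Ito left open the case of the *standard* player, who sees the advice first. Chase et al. [2025] proved the bound for the standard player using an adaptive adversary, and conjectured that an oblivious one suffices.

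The instances behind the two rates differ greatly in size. The smaller lower bound uses about $\log N/\log K$ distinct advice vectors, whereas Ito [2024] and Chase et al. [2025] draw from $2^{\Theta(N)}$ of them. We show that for the standard player on i.i.d. data, the number $S$ of advice vectors, or *contexts*, decides which rate is correct. Define
$$B(y)=\min\left\{S,\ 1+\frac{y}{\log_+(Ky/S)}\right\},\qquad L'=\log_+\frac{N}{K\log_+K}.$$
We prove an upper bound of $O(\sqrt{KT\,B(L)})$ and a lower bound of $\Omega(\sqrt{KT\,B(L')})$. They match whenever $N\ge K\log_+^2K$ or $S\le K/\log_+K$.

**Table 1:** Regret bounds for BwE. The last column gives the number of contexts.

| Reference | Bound | Player | Environment | Contexts |
|---|---|---|---|---|
| [Kale, 2014] | $O(\sqrt{KTL})$ | either | adversarial | any |
| [Agarwal et al., 2012] | $\Omega(\sqrt{KT\log N/\log K})$ | standard | i.i.d. | $\log N/\log K$ |
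| [Ito, 2024] | $\Omega(\sqrt{KTL})$ | restricted | i.i.d. | $2^{\Theta(N)}$ |
| [Chase et al., 2025] | $\Omega(\sqrt{KTL})$ | standard | adaptive | $2^{\Theta(N)}$ |
| **Theorem 1** | $O(\sqrt{KT\,B(L)})$ | standard | i.i.d. | $S$ |
| **Theorem 2** | $\Omega(\sqrt{KT\,B(L')})$ | standard | i.i.d. | $S$ |
| **Theorem 3** | $\Omega(\sqrt{KT\min\{S,L\}})$ | standard | adaptive losses | $S$ |
| **Theorem 4** | $\Omega(\sqrt{KT\log\min\{S,N/K\}})$ | restricted | i.i.d. | $S$ |

For $N\ge K^2$, the result has the following consequences.

- If $\log N/\log K\le S\le K^{1-c}\log N$ for a constant $c>0$, the minimax regret has the order proposed by Seldin and Lugosi.
- If $S\ge KL$, Ito's lower bound holds for the standard player on i.i.d. data, and hence against an oblivious adversary.
- If $S=o(KL)$ and $L\to\infty$, the minimax regret is $o(\sqrt{KTL})$. Thus $KL$ is the exact order of the number of contexts that Ito's rate requires.

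Our algorithm maintains a policy that need not be an expert, and tests random arms against it. A successful test multiplies the weights of the experts recommending that arm by a large factor $\Gamma$. The best expert therefore gains weight $\log\Gamma$ times faster than under doubling. If the total weight also grows quickly, then a sampled expert beats the current policy in some contexts. With few contexts, the policy can be improved cheaply by following that expert there.

The test is a sequential test in the sense of Wald [1945], similar to the one used by Chandrasekaran and Karp [2014]. The reweighting follows Clarkson [1995] and its large-multiplier variant by Assadi et al. [2019].

Our lower bound compares a planted expert with a null model, as do Chen et al. [2024] and Ito [2024]. We add good arms that act as decoys. They are too rare to exploit, yet they limit what finding a good arm reveals about the planted expert. An algebraic advice table prevents the player from testing too many promising experts with one pull. Finite fields were used for mistake lower bounds under bandit feedback by Long [2020].

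**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $y_+=\max\{y,0\}$. The constants hidden in our theorems are universal.

## 2 Problem setting and main results

Let $N\ge K\ge2$, and let $\mathcal X$ be a set of at most $S$ contexts. A *policy* is a map $\mathcal X\to[K]$. Each expert $j\in[N]$ is a policy $\pi_j$.

In round $t$, the player observes a context $X_t$ and the advice $(\pi_j(X_t))_{j\in[N]}$. It chooses an arm $I_t$ and observes $\ell_t(I_t)\in[0,1]$. When only advice is shown, the advice vector itself serves as the context. The regret is
$$R_T=\max_{j\in[N]}\mathbf E\Big[\sum_{t=1}^T\ell_t(I_t)-\ell_t(\pi_j(X_t))\Big].$$
Except in Theorem 3, the pairs $(X_t,\ell_t)$ are i.i.d. from an unknown distribution. Let $\mathcal R_T(K,N,S)$ be the minimax regret over these instances.

**Theorem 1.** *For every $T$, we have $\mathcal R_T(K,N,S)=O(\sqrt{KT\,B(L)})$.*

**Theorem 2.** *For every $T\ge2KL$, we have $\mathcal R_T(K,N,S)=\Omega(\sqrt{KT\,B(L')})$.*

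**Corollary 1.** *Let $T\ge2KL$. If $N\ge K\log_+^2K$ or $S\le K/\log_+K$, then $\mathcal R_T(K,N,S)=\Theta(\sqrt{KT\,B(L)})$.*

*Proof.* If $N\ge K\log_+^2K$, then $L/2\le L'\le L$, so $B(L')\ge B(L)/2$. Otherwise $L\le2\log_+\log_+K$, and the condition on $S$ gives $B(L)\le3\le3B(L')$. □

We use three published results.

- **(F1)** The Tsallis-INF algorithm does not need the horizon. On $k$ arms with losses in $[0,1]$, its regret after $t\ge1$ rounds is at most $4\sqrt{kt}+1\le5\sqrt{kt}$ [Zimmert and Seldin, 2021, Theorem 1].
- **(F2)** BwE admits regret $O(\sqrt{KTL})$ [Kale, 2014].
- **(F3)** For every $K\ge2$ and $t$, there is a prior on $K$-armed Bernoulli bandits under which every player has average regret at least $\frac1{20}\min\{t,\sqrt{Kt}\}$ in $t$ rounds [Auer et al., 2002, Theorem 5.1 and its proof].

## 3 Regret upper bound

Write $g(x)=\Pr[X_t=x]$, $\mu(x,a)=\mathbf E[\ell_t(a)\mid X_t=x]$, and $\mu(\pi)=\sum_xg(x)\mu(x,\pi(x))$. Let $j^*$ be a best expert, and put $\operatorname{gap}(\pi)=\mu(\pi)-\mu(\pi_{j^*})$. This quantity may be negative. Fix an integer $\Gamma\ge3$.

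### 3.1 A sequential test

A test compares an arm $a$ with $\pi(x)$ in context $x$, using a parameter $\delta\in(0,1]$. It runs a walk on the integers, starting at $1$.

Each step uses one occurrence of $x$. According to a fair coin, the player either plays $\pi(x)$ and sets $Y$ to the loss, or plays $a$ and sets $Y$ to one minus the loss. The walk moves up by one with probability $(1-\delta)Y$, and down by one otherwise. The test *rejects* on reaching $0$ and *accepts* on reaching $\lceil\Gamma/\delta\rceil$.

**Lemma 1.** *Let $\Delta=\mu(x,\pi(x))-\mu(x,a)$. The acceptance probability $u$ and the number of steps $\tau$ satisfy:*

1. *$u\le3\Delta_++4\delta/\Gamma^2$. If $\Delta\ge4\delta$, then $u\ge\Delta/2$.*
2. *$\mathbf E\tau\le4\Gamma/\delta$. If $\Delta\le\delta/2$, then $\mathbf E\tau\le2/\delta$.*
3. *$(-\Delta)_+\,\mathbf E\tau\le1$.*

The proof is in Appendix A. Each step has expected excess loss $-\Delta/2$ over $\pi$. By part 3, a test costs at most $1/2$ in expectation, even if it is interrupted.

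### 3.2 Algorithm

Set
$$H=360\Gamma^2,\qquad n_0=SH^2+\left\lceil\frac KH\Big(1+\frac L{\log\Gamma}\Big)\right\rceil,\qquad J=\frac{n_0}{H^2}.$$
Then $J\ge S$ and $J\ge K/H^3$.

**Algorithm 1.** Start with $\pi=\pi_1$. In phase $k=0,1,\dots$, set
$$\varepsilon=2^{-k},\qquad n=n_0/\varepsilon,\qquad m=200n_0/\varepsilon^2,$$
and reset $w$ to the uniform distribution on $[N]$. Then run $H$ *blocks*, each consisting of the following steps.

1. **Sampling ($m$ rounds).** Play $\pi$, and let $x_1,\dots,x_n$ be the first $n$ contexts. Draw independent uniform arms $a_1,\dots,a_n$. Set $\delta$ to $\varepsilon$ or $\min\{1,\Gamma\varepsilon\}$ by a fair coin. Test $i$ will compare $a_i$ with $\pi(x_i)$ in context $x_i$, with parameter $\delta$.

2. **Testing ($m$ rounds).** When context $x$ occurs, advance the unfinished test of smallest index with $x_i=x$. If there is none, play $\pi(x)$. At the end, set $y_i=1$ if test $i$ has accepted, and $y_i=0$ otherwise.

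3. **Reweighting.** Set $w_1=w$. For $i=1,\dots,n$, define the distribution
$$w_{i+1}(j)\propto w_i(j)\,\Gamma^{\,y_i\mathbf 1[\pi_j(x_i)=a_i]}.$$
Set $w=w_{n+1}$.

4. **Improvement ($m$ rounds).** Draw $i$ uniformly from $[n]$, and make one of three moves, chosen uniformly.
   - (a) Draw $j\sim w_i$. In each context $x$, run a fresh copy of Tsallis-INF on the two options $\pi(x)$ and $\pi_j(x)$.
   - (b) Draw a uniform arm $a$. Do the same with the options $\pi(x)$ and $a$.
   - (c) Run one fresh copy of Tsallis-INF whose options are the policy $\pi$ and all $\pi_j$ with $w_i(j)\ge1/J$.

   Finally, pick one of these $m$ rounds uniformly. Replace $\pi$ by a policy $\pi^{\rm new}$ obtained by drawing one option from each copy's distribution at the start of that round.

Draws for unseen contexts can be postponed until they are needed. The algorithm therefore needs neither $g$ nor the set $\mathcal X$ in advance.

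### 3.3 Analysis of one block

In this subsection, we condition on the history before the block. Put $\Delta(x,a)=\mu(x,\pi(x))-\mu(x,a)$.

Let $\pi^\circ$ be the policy that takes the best option in every copy of Tsallis-INF. Let $P_a,P_b,P_c\ge0$ be the expectations of $\mu(\pi)-\mu(\pi^\circ)$ given moves (a), (b) and (c), and let $P$ be their average. In particular,
$$P_a=\frac1n\sum_{i=1}^n\mathbf E\sum_{j,x}w_i(j)g(x)\Delta(x,\pi_j(x))_+,\qquad P_b=\frac1K\sum_{x,a}g(x)\Delta(x,a)_+.$$

**Lemma 2.** *We have $\mathbf E\mu(\pi^{\rm new})\le\mu(\pi)-P+\varepsilon/H$. On any initial segment of the block, the player's expected loss exceeds that of $\pi$ by at most $m\varepsilon$.*

*Proof.* For moves (a) and (b), condition on the contexts, apply (F1) to each copy, and use the Cauchy–Schwarz inequality. The regret against $\pi^\circ$ is at most $5\sqrt{2Sm}$. Move (c) has at most $J+1\le2J$ options. In every case, the regret against $\pi^\circ$ on any initial segment of step 4 is at most
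$$5\sqrt{2Jm}=m\varepsilon/(2H).$$
The first claim follows because $\mathbf E\mu(\pi^{\rm new})$ is the average expected loss in step 4. The tests cost at most $n/2=m\varepsilon/400$, which gives the second claim. □

Given $\delta$, we may generate the complete walk of every test in advance. The triples consisting of $x_i$, $a_i$ and the $i$th walk are then i.i.d., and independent of the contexts in step 2. Let $\tau_i$ be the length of walk $i$, and let $m_x$ count the occurrences of $x$ in step 2. Then $y_i=1$ exactly when walk $i$ accepts and
$$\sum_{i'\le i:\ x_{i'}=x_i}\tau_{i'}\le m_{x_i}.$$
Hence $w_i$ is a function of the first $i-1$ triples and the counts $(m_x)$. Given $\delta$, the $i$th triple is independent of all of these.

Let
$$\nu_i=\log\sum_jw_i(j)\Gamma^{\,y_i\mathbf 1[\pi_j(x_i)=a_i]}\ \ge0$$
be the logarithm of the normalizer in step 3.

**Lemma 3.** *We have $\frac Kn\sum_i\mathbf E\nu_i\le9\Gamma P+4\varepsilon$.*

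*Proof.* We have $\nu_i\le\Gamma y_i\sum_jw_i(j)\mathbf 1[\pi_j(x_i)=a_i]$. Bound $y_i$ by the indicator that walk $i$ accepts. Independence, Lemma 1(1) and $\delta\le\Gamma\varepsilon$ give
$$\mathbf E\nu_i\le\frac\Gamma K\,\mathbf E\sum_{j,x}w_i(j)g(x)\Big(3\Delta(x,\pi_j(x))_++\frac{4\varepsilon}\Gamma\Big).$$
Sum over $i$ and use $P_a\le3P$. □

Next we count the successes of the best expert while its weight is small:
$$\chi_i=\mathbf 1[w_i(j^*)<1/J],\qquad F=\sum_{i=1}^n\chi_i\,y_i\,\mathbf 1[a_i=\pi_{j^*}(x_i)].$$

**Lemma 4.** *We have $\operatorname{gap}(\pi)\le\frac{32K}n\mathbf EF+24\Gamma^2P+5\varepsilon$.*

*Proof.* Suppose that $\frac1n\sum_i\Pr[\chi_i=1\mid\delta]<1/2$ for one of the values of $\delta$. Then move (c) includes $j^*$ with probability at least $1/4$. Hence $\operatorname{gap}(\pi)\le4P_c\le12P$, and the claim holds. We may therefore assume that
$$\sum_i\Pr[\chi_i=1\mid\delta]\ge n/2\quad\text{for both values of }\delta.\tag{1}$$

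Write $\Delta^*(x)=\Delta(x,\pi_{j^*}(x))$, so that $\operatorname{gap}(\pi)=\sum_xg(x)\Delta^*(x)$. Call $x$ *crowded* if more than $K/\Gamma$ arms satisfy $\Delta(x,a)>\varepsilon/2$. We first bound the positive contributions of three sets of contexts.

- Contexts with $\Delta^*(x)<4\varepsilon$ contribute at most $4\varepsilon$.
- Contexts with $g(x)\Delta^*(x)<\varepsilon/S$ contribute at most $\varepsilon$.
- Crowded contexts with $\Delta^*(x)<4\Gamma\varepsilon$ contribute at most $8\Gamma^2P_b\le24\Gamma^2P$, since $P_b\ge\frac\varepsilon{2\Gamma}\sum_{x\text{ crowded}}g(x)$.

Fix a context $x$ in none of these sets. If $\Delta^*(x)\ge4\Gamma\varepsilon$, then $\Gamma\varepsilon<1$, and we condition on $\delta=\Gamma\varepsilon$. Otherwise $x$ is not crowded, and we condition on $\delta=\varepsilon$. In both cases $\Delta^*(x)\ge4\delta$. By Lemma 1(2), a test of a uniform arm at $x$ has expected length at most $6/\varepsilon$.

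Let $\bar m=g(x)m$. Since $g(x)\Delta^*(x)\ge\varepsilon/S$ and $n_0\ge SH^2$,
$$\bar m\ge\frac{200H^2}{\varepsilon\Delta^*(x)}.\tag{2}$$
Let $E_i$ be the event that $m_x\ge\bar m/2$ and that the tests at $x$ with index below $i$ have total length at most $\bar m/4$. This total length has mean at most $6ng(x)/\varepsilon=0.03\bar m$. The Chebyshev and Markov inequalities give
$$\Pr[E_i^c\mid\delta]\le4/\bar m+0.12\le1/4.$$
By (1), it follows that $\sum_i\Pr[\chi_i=1,E_i\mid\delta]\ge n/4$.

Independently of $(\chi_i,E_i)$, test $i$ concerns $(x,\pi_{j^*}(x))$ with probability $g(x)/K$. By Lemma 1, Markov's inequality and (2), it then accepts within $\bar m/4$ steps with probability at least
$$\frac{\Delta^*(x)}2-\frac{16\Gamma}{\varepsilon\bar m}\ge\frac{\Delta^*(x)}4.$$
On $E_i$, such a test finishes during step 2. Our value of $\delta$ has probability at least $1/2$, so $x$ contributes at least $ng(x)\Delta^*(x)/(32K)$ to $\mathbf EF$. Summing over these contexts proves the lemma. □

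### 3.4 Proof of Theorem 1

**Proposition 1.** *For every $T$, Algorithm 1 satisfies*
$$R_T=O\left(\sqrt{KT\Big(1+\frac L{\log\Gamma}\Big)}+\Gamma^3\sqrt{ST}\right).$$

*Proof.* Fix a phase and index its blocks by $b\in[H]$. Expectations are now unconditional. Let $G_b$ be the expected gap before block $b$, and let $G_{H+1}$ be the expected gap after the phase. Let $\Sigma$ be the sum of $\mathbf EP$ over the blocks. Lemma 2 gives
$$\Sigma\le G_1-G_{H+1}+\varepsilon,\qquad G_{b'}\le G_b+\varepsilon\quad(b\le b').\tag{3}$$

Consider the potential $\min\{\log w_i(j^*),\log(\Gamma/J)\}$. If $\chi_i=1$, the cap is inactive both before and after update $i$. The potential then changes by $y_i\mathbf 1[a_i=\pi_{j^*}(x_i)]\log\Gamma-\nu_i$. If $\chi_i=0$, it changes by at least $-\nu_i$. Its total increase over the phase is at most
$$\big(\log(\Gamma N/J)\big)_+\le L+\log(\Gamma H^3)\le L+24\log\Gamma.$$
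Apply Lemma 3, and use $\log\Gamma\ge1$ and $1+L/\log\Gamma\le H\varepsilon n/K$. Writing $F_b$ for the value of $F$ in block $b$, we obtain
$$\frac Kn\sum_b\mathbf EF_b\le28H\varepsilon+9\Gamma\Sigma.$$
Since $288\Gamma+24\Gamma^2\le H/3$, Lemma 4 now yields
$$\frac1H\sum_{b=1}^HG_b\le901\varepsilon+\frac\Sigma3.$$
Together with (3), this gives $G_{H+1}\le902\varepsilon+(G_1-G_{H+1}+\varepsilon)/3$. Therefore
$$G_{H+1}\le G_1/4+700\varepsilon.$$

The initial gap is at most $1$, and $\varepsilon$ halves between phases. By induction, $G_1\le2800\varepsilon$ in every phase. By (3), $G_b\le2801\varepsilon$ in every block.

Put $Q=Hn_0$. Phase $k$ lasts $600\cdot4^kQ$ rounds. By Lemma 2, any initial segment of it has regret $O(Hm\varepsilon)=O(2^kQ)$. If round $T$ lies in phase $k\ge1$, then $T\ge600\cdot4^{k-1}Q$, and summing over phases gives $R_T=O(\sqrt{QT})$. If it lies in phase $0$, then $R_T\le T\le\sqrt{600QT}$. Finally, $Q\le K(1+L/\log\Gamma)+2SH^3$. □

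*Proof of Theorem 1.* One copy of Tsallis-INF per context gives regret at most $5\sqrt{KST}$. It remains to attain the second term in $B(L)$.

If $KL/S<3^7$, this follows from (F2). Otherwise take $\Gamma=\lfloor(KL/S)^{1/7}\rfloor$. Then $\log\Gamma\ge\frac1{14}\log(KL/S)$ and $S\Gamma^6\le KL/\Gamma\le KL/\log\Gamma$. Proposition 1 gives the claim. □

## 4 Regret lower bound

### 4.1 Construction of problem instance

Let $q\le K$ be a power of two, and identify $q$ of the arms with the field $\mathbb F_q$. The other arms duplicate arm $0$ and can be ignored. Choose $V\subseteq\mathbb F_q$ of size $n$ and $\mathcal X\subseteq\mathbb F_q^2$ of size $s$. Contexts are uniform on $\mathcal X$. There are $qn$ experts, given by
$$\pi_{(u,v)}(x_1,x_2)=u+x_1v+x_2v^2,\qquad(u,v)\in\mathbb F_q\times V.$$

A *cell* is a pair $c=(x,a)$. We write $j\in c$ if $\pi_j(x)=a$. There are at most $q^3$ cells, and each contains exactly $n$ experts. Two cells in the same context are disjoint. Two cells in different contexts share at most two experts, because a nonconstant polynomial of degree at most two has at most two roots.

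Each cell is *good* or *bad*, and its type is fixed before the game. Losses are Bernoulli with mean $1/2-\varepsilon$ in good cells and $1/2$ in bad cells, where $\varepsilon\le1/4$.

Under the null law $\mathbf P_0$, cells are independently good with probability $\rho$. Let $\mathbf P_j$ be $\mathbf P_0$ conditioned on all cells containing $j$ being good. Our prior draws $j$ uniformly and then draws the types from $\mathbf P_j$. Every outcome is an i.i.d. instance in which expert $j$ always recommends an optimal arm.

### 4.2 Lower bound for this instance

**Lemma 5.** *Suppose that $h\ge8$, $5h^2\log q\le n\le q$, and*
$$4\varepsilon^2T\le D,\qquad D\log_+(D/s)\le\frac{q\log h}{3000}.$$
*Set $\rho=\min\{1/64,\ s/(128D)\}$. Then every player has average regret at least $\varepsilon T/2$ under the prior.*

*Proof.* Let $\mathcal F_t$ be the observed history, including the player's random seed, and let $c_t=(X_t,I_t)$. Write $\operatorname{avg}_j$ for the average over experts. Define
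$$z_t(c)=\frac{\mathbf P_0[c\text{ is good}\mid\mathcal F_t]}\rho,\qquad Z_t(j)=\prod_{c\ni j}z_t(c).$$
Under $\mathbf P_0$, the types remain independent given $\mathcal F_t$. Thus $Z_t(j)$ is the density of $\mathbf P_j$ with respect to $\mathbf P_0$ on $\mathcal F_t$.

In round $t$, only $z(c_t)$ changes. By Bayes' rule, it is multiplied by a factor $\zeta_t$ satisfying
$$|\zeta_t-1|\le2\varepsilon,\qquad\mathbf E_0[\zeta_t\mid\mathcal F_{t-1},c_t]=1.$$
Every product of $z_t(c)$ over distinct cells is therefore a $\mathbf P_0$-martingale.

*Step 1: estimates under the null law.* Let $f(z)=z-1-\log z$. Since $f(\zeta)\le(\zeta-1)^2$ for $\zeta\ge1/2$,
$$\sum_c\mathbf E_0f(z_t(c))=\sum_{t'\le t}\mathbf E_0f(\zeta_{t'})\le D\qquad(t\le T).\tag{4}$$
We have $z_T(c)\le1/\rho$ and $\log(e/\rho)\le7\log_+(D/s)$. Lemma 7 in Appendix A then gives
$$\sum_c\mathbf E_0[z_T(c)\log z_T(c)]\le7D\log_+(D/s).\tag{5}$$

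Let $p_t=\rho z_{t-1}(c_t)$ be the null posterior probability that the played cell is good. For $y\ge8$ we have $f(y)\ge y/2$. By (4), the expected number of cells with $\rho z_{t-1}(c)>1/8$ is at most $16\rho D\le s/8$. The uniform context $X_t$ has such a cell with probability at most $1/8$. Hence
$$\mathbf E_0p_t\le1/4.\tag{6}$$

*Step 2: no cell collects much evidence from other cells.* For $j\in c$, let $Y_t(j,c)$ be the martingale $Z_t(j)/z_t(c)$, stopped when it first reaches or exceeds $h^2$. It is at most $2h^2$. Put
$$U_t(c)=\prod_{j\in c}\Big(1+\frac{Y_t(j,c)}{2h^2}\Big)^{1/2}.$$
Given $c_t$, at most two factors can change in round $t$, and the square of each keeps its conditional mean. By the Cauchy–Schwarz inequality, $U_t(c)$ is a $\mathbf P_0$-supermartingale. Moreover,
$$U_0(c)\le e^{n/(4h^2)},\qquad U_t(c)\ge\exp\Big(\frac1{8h^2}\sum_{j\in c}Y_t(j,c)\Big).$$
Let $\sigma$ be the first time at which $\sum_{j\in c}Y_t(j,c)\ge10n$ for some cell $c$. The maximal inequality and a union bound give
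$$\mathbf P_0[\sigma\le T]\le q^3e^{-n/h^2}\le q^{-2}.\tag{7}$$

*Step 3: the planted expert usually stays hidden.* Let $\tau_j$ be the minimum of $T$, $\sigma$, and the first time at which
$$Z_t(j)\ge h\quad\text{or}\quad z_t(c)\le1/h\ \text{ for some }c\ni j.\tag{8}$$
If $\tau_j\ge t$, none of the processes $Y(j,c)$ has stopped by time $t-1$, and $\sigma\ge t$. Therefore
$$\sum_{j\in c_t}\mathbf 1[\tau_j\ge t]\,Z_{t-1}(j)\le10n\,z_{t-1}(c_t).$$
Let $\kappa_t=\mathbf E_0[\zeta_t\log\zeta_t\mid\mathcal F_{t-1},c_t]$, which is nonnegative. Changing measure and using (5), we obtain
$$\begin{aligned}
\operatorname{avg}_j\mathbf E_j\log Z_{\tau_j}(j)
&=\frac1{qn}\sum_{t=1}^T\mathbf E_0\Big[\kappa_t\sum_{j\in c_t}\mathbf 1[\tau_j\ge t]Z_{t-1}(j)\Big]\\
&\le\frac{10}q\sum_{t=1}^T\mathbf E_0[\kappa_tz_{t-1}(c_t)]\\
&=\frac{10}q\sum_c\mathbf E_0[z_T(c)\log z_T(c)]\ \le\ \frac7{300}\log h.
\end{aligned}$$

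Under $\mathbf P_j$, the process $1/Z_t(j)$ is a martingale, and so is $1/z_t(c)$ for each $c\ni j$. Consequently,
$$\mathbf E_j\log Z_{\tau_j}(j)=\mathbf E_jf\big(1/Z_{\tau_j}(j)\big)=\sum_{c\ni j}\mathbf E_jf\big(1/z_{\tau_j}(c)\big).$$
The function $f$ is nonnegative. Outside $(1/h,h)$, it is at least $\log h-1\ge\frac12\log h$. By Markov's inequality, each alternative in (8) holds at time $\tau_j$ with average probability at most $14/300$.

Since $Z_{\tau_j}(j)\le2h$, inequality (7) gives $\mathbf P_j[\tau_j=\sigma]\le2h/q^2$. The hypotheses imply $q\ge5h^2\ge320$. Altogether,
$$\operatorname{avg}_j\mathbf P_j[\tau_j<T]\le\frac{28}{300}+\frac{2h}{q^2}\le\frac1{10}.\tag{9}$$

*Step 4: conclusion.* Let $\bar Z_t=\operatorname{avg}_jZ_{\min\{t,\tau_j\}}(j)$. This is a $\mathbf P_0$-martingale with increments of size at most $2\varepsilon h/q$. Thus
$$\mathbf E_0(\bar Z_t-1)^2\le Dh^2/q^2\le10^{-4}.\tag{10}$$
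Under $\mathbf P_j$, given $\mathcal F_{t-1}$ and $c_t$, the cell $c_t$ is good with probability $1$ if $j\in c_t$, and with probability $p_t$ otherwise. Change measure on the event $\{\tau_j\ge t\}$, and apply (6), (9) and (10):
$$\operatorname{avg}_j\mathbf P_j[c_t\text{ is good}]\le\frac1{10}+\frac hq+\mathbf E_0[\bar Z_{t-1}p_t]\le\frac1{10}+\frac1{40}+\frac14+\frac1{100}<\frac12.$$
Every play of a bad cell costs $\varepsilon$ in expectation against expert $j$. □

### 4.3 Proof of Theorem 2

Call a table of advice with uniform contexts *$D$-hard* if, for every horizon $t$, there is a prior on i.i.d. loss distributions with two properties:

- Some expert recommends an optimal arm in every context.
- Every player has average regret at least $\frac1{20}\min\{t,\sqrt{Dt}\}$.

By (F3), the table with one context and one expert per arm is $K$-hard. Under the conditions of Lemma 5 on $h,n,q,s,D$, the table of Section 4.1 is $D$-hard: take $\varepsilon=\min\{1/4,\sqrt{D/(4t)}\}$.

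We combine copies as in Agarwal et al. [2012] and Seldin and Lugosi [2016].

**Lemma 6.** *Suppose that a table with $N_1$ experts and $s$ contexts is $D$-hard. If $r\le T$ is a positive integer with $N_1^r\le N$ and $rs\le S$, then*
$$\mathcal R_T(K,N,S)\ge\tfrac1{80}\min\{T,\sqrt{rDT}\}.$$

*Proof.* Take $r$ copies on disjoint sets of contexts, with one expert for each $r$-tuple of experts. Add duplicates to reach $N$ experts. Draw the copies independently from the prior for horizon $t=\lfloor T/r\rfloor$. Some expert is optimal in every context, so each round has nonnegative expected regret.

Each copy is visited at least $t$ times with probability at least $1/2$, because a binomial median is at least the floor of the mean. Condition on the sequence of visited copies. The other copies can be simulated, so the first $t$ visits to a given copy define a player for that copy. The total regret is therefore at least $\frac r{40}\min\{t,\sqrt{Dt}\}$. Finally, $t\ge T/(2r)$. □

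*Proof of Theorem 2.* The assumption $T\ge2KL$ gives $T\ge KB(L')$ and $T\ge\log N/\log K$. Apply Lemma 6 to the one-context table with $r=\min\{S,\lfloor\log N/\log K\rfloor\}$. This gives $\Omega(\sqrt{KT})$ in all cases. It also proves the theorem if $K$ is below any fixed constant, if $L'\le7$, or if $S\le\log N/\log K$.

In the remaining case, choose a power of two $q\in(K/2,K]$ and set
$$n=\min\{q,\lfloor N/q\rfloor\},\qquad h=\sqrt{\frac n{5\log q}},\qquad r=\Big\lfloor\frac{\log N}{\log(qn)}\Big\rfloor,\qquad s=\min\{q^2,\lfloor S/r\rfloor\}.$$
We have $K\le qn\le N$, so $1\le r\le\log N/\log K<S$.

If $N\le q^2$, then $h^2\ge e^{L'}/10$. Hence $h\ge8$ and $\log h\ge L'/4$. If $N>q^2$, then $h\ge\max\{8,q^{1/4}\}$ for large $K$, and $r\ge\log N/(4\log q)$. In both cases $r\log h\ge L'/16$. Put
$$D=\frac{KL'}{10^5\,r\log_+(KL'/S)}.$$
Then $D\log_+(KL'/S)\le32q\log h/10^5\le q\log h/3000$.

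If $s=q^2$, then $D/s\le1$. Otherwise $s\ge S/(2r)$, and $D/s\le KL'/S$. In either case $\log_+(D/s)\le\log_+(KL'/S)$, so the table is $D$-hard. Lemma 6 gives
$$\mathcal R_T(K,N,S)=\Omega\left(\sqrt{\frac{KTL'}{\log_+(KL'/S)}}\right).$$
Together with the bound $\Omega(\sqrt{KT})$, this proves the theorem. □

## 5 Adaptive losses and restricted players

Algorithm 1 relies on stationary losses and on seeing the context before acting. Neither assumption can simply be removed. The proofs of the next two theorems are in Appendix B.

**Theorem 3.** *Let $T\ge2KL$. Suppose that the contexts are i.i.d., but the losses may depend on the player's past actions. Then every player has an instance with $R_T=\Omega(\sqrt{KT\min\{S,L\}})$.*

In particular, the bound of Chase et al. [2025] needs only $O(L)$ advice vectors, and these can be drawn i.i.d.

**Theorem 4.** *Let $K\ge16$, $\min\{S,N/K\}\ge16$ and $T\ge2KL$. Every player that chooses an expert before seeing the context has an i.i.d. instance with $R_T=\Omega(\sqrt{KT\log\min\{S,N/K\}})$.*

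For example, take $N=K^2$ and $S=\lceil\sqrt K\rceil$. The standard player has minimax regret $\Theta(\sqrt{KT})$ on i.i.d. data. Either change to the model forces regret $\Omega(\sqrt{KT\log K})$.

## 6 Conclusion

We determined how the minimax regret of i.i.d. BwE depends on the number of contexts, whenever $N\ge K\log_+^2K$ or $S\le K/\log_+K$. The rate proposed by Seldin and Lugosi [2016] and the rate of Kale [2014] and Ito [2024] are two regimes of a single formula.

Two questions are not settled here. When both $N<K\log_+^2K$ and $S>K/\log_+K$, our bounds may differ by a factor of $O(\sqrt{\log\log K})$. We also have not determined the dependence on $S$ for oblivious losses that are not i.i.d.

## A Auxiliary lemmas

**Lemma 7.** *If $0<\rho\le1$ and $0<z\le1/\rho$, then*
$$z\log z-z+1\le\log(e/\rho)\,(z-1-\log z).$$

*Proof.* The functions $z\log z-z+1$ and $z-1-\log z$ vanish at $1$, as do their derivatives. For $z\le1$, their second derivatives satisfy $1/z\le1/z^2$, which proves the claim in this range. For $z=e^y\ge1$, comparing coefficients gives
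$$z\log z-z+1=\sum_{k\ge2}\frac{(k-1)y^k}{k!}\le(1+y)\sum_{k\ge2}\frac{y^k}{k!}=(1+\log z)(z-1-\log z).\qquad\square$$

*Proof of Lemma 1.* If $\delta=1$, the test rejects in one step and all claims hold. Suppose that $\delta<1$. The steps are i.i.d. with mean
$$d=(1-\delta)(1+\Delta)-1\in[\Delta-2\delta,\ \Delta].$$
If $d=-1$, the test again rejects in one step. Otherwise put $M=\lceil\Gamma/\delta\rceil$ and $r=(1-d)/(1+d)$. The gambler's ruin formula and Wald's identity give
$$u=\Big(\sum_{i=0}^{M-1}r^i\Big)^{-1},\qquad d\,\mathbf E\tau=Mu-1.$$

If $d>0$, then $u=(1-r)+r^Mu$, with $r^Mu\le1/M$ and $d\le1-r\le2d$. Hence $d\le u\le2d+1/M$ and $\mathbf E\tau\le2M$.

If $d=0$, then $u=1/M$ and $\mathbf E\tau=M-1$.

If $d<0$, then $u\le1/M$ and $\mathbf E\tau\le1/|d|$. Also,
$$1-Mu\le1-r^{-M}\le M(1-1/r)\le2M|d|,$$
so again $\mathbf E\tau\le2M$.

Thus $\mathbf E\tau\le2M\le4\Gamma/\delta$ in every case. The remaining claims follow from the size of $\Delta$.

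- If $\Delta<0$, then $|d|\ge|\Delta|$, which gives part 3.
- If $\Delta\ge4\delta$, then $u\ge d\ge\Delta/2$.
- If $\Delta>\delta/2$, then $u\le2\Delta+\delta/\Gamma\le3\Delta$.
- If $\Delta\le\delta/2$, then $d\le-\delta/2$. Hence $\mathbf E\tau\le2/\delta$ and $r\ge e^\delta$, so $u\le(e^\delta-1)/(e^\Gamma-1)\le4\delta/\Gamma^2$. □

## B Omitted proofs in Section 5

Both proofs use $m=\lfloor K/2\rfloor$ pairs of arms $(u,b)\in[m]\times\{\pm1\}$, following Ito [2024]. A leftover arm duplicates another arm, and experts are duplicated to reach $N$.

### B.1 Proof of Theorem 3

The adversary removes an advantage after a fixed number of plays, a device also used by Bacchiocchi et al. [2026].

Let $s=\min\{S,\lfloor\log_2(N/m)\rfloor\}$. Then $s\ge\min\{S,L\}$ and $ms\le T$. Contexts are uniform on $[s]$. Expert $(u,v)\in[m]\times\{\pm1\}^s$ recommends arm $(u,v_x)$ in context $x$. Set
$$t_0=\lceil2T/(ms)\rceil\le3T/(ms),\qquad\varepsilon=1/(16\sqrt{t_0}),$$
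and draw independent uniform signs $\xi(u,x)$.

Call $(u,x)$ *active* while pair $u$ has been played fewer than $t_0$ times in context $x$. The loss of arm $(u,b)$ in context $x$ is Bernoulli. Its mean is $(1-\varepsilon b\,\xi(u,x))/2$ while $(u,x)$ is active, and $1/2$ afterwards.

At least half of the pairs $(u,x)$ are active at all times. Averaged over $u$, expert $(u,\xi(u,\cdot))$ therefore has expected total loss at most $T/2-\varepsilon T/4$.

Each active play yields a sign $b(1-2\ell)$ with mean $\varepsilon\xi(u,x)$. Generate these signs in advance, and let $M_k$ be the posterior mean of $\xi(u,x)$ given the first $k$ of them. Then $\mathbf E|M_k|$ is the total variation distance between the two possible laws of these $k$ signs. One sign contributes KL divergence at most $3\varepsilon^2$. Pinsker's inequality gives $\mathbf E|M_k|\le\varepsilon\sqrt{3t_0/2}\le1/12$ for $k\le t_0$.

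The $(k+1)$st active play of $(u,x)$, if it occurs, lowers the player's expected total loss below $T/2$ by at most $\frac\varepsilon2\mathbf E|M_k|$. There are at most $mst_0\le3T$ possible active plays. The player's expected loss is thus at least $T/2-\varepsilon T/8$. Some fixed choice of signs gives $R_T\ge\varepsilon T/8=\Omega(\sqrt{msT})$. □

### B.2 Proof of Theorem 4

We adapt the argument of Ito [2024], replacing independent advice by orthogonal characters.

Let $n=2^k$ be the largest power of two not exceeding $\min\{S,N/K\}$. Contexts are uniform on $\mathbb F_2^k$. Expert $(u,v)\in[m]\times\mathbb F_2^k$ recommends $(u,\psi_v(x))$, where $\psi_v(x)=(-1)^{\langle v,x\rangle}$. Set
$$t_0=\lfloor4T/m\rfloor\le T/2,\qquad\varepsilon=\sqrt{\log(n/4)/t_0}\le1.$$

Under the null law, all losses are Bernoulli with mean $1/2$. Choose a pair $u^*$ whose expected number of plays under this law is at most $T/m$. Let $E$ be the event that it is played at most $t_0$ times. By Markov's inequality, $E$ has null probability at least $3/4$.

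Under alternative $v$, change the mean loss of $(u^*,b)$ to $(1-\varepsilon b\psi_v(x))/2$. The player chooses its pair before seeing $x$. Successive plays of $u^*$ therefore produce i.i.d. samples $(x,y)$, where $y=b(1-2\ell)$. Their density relative to the null law is $1+\varepsilon y\psi_v(x)$.

Draw $v$ uniformly. By orthogonality of the characters, the first $t_0$ samples have $\chi^2$-divergence
$$\frac{(1+\varepsilon^2)^{t_0}-1}n\le\frac14$$
from the null law. Their total variation distance from it is at most $1/4$.

The event $E$ is determined by these samples and by independent randomness whose law does not depend on $v$. Hence $E$ has probability at least $1/2$ for some $v$. Expert $(u^*,v)$ is optimal in every context, and each round outside pair $u^*$ costs $\varepsilon/2$ in expectation. Therefore $R_T\ge\varepsilon T/8=\Omega(\sqrt{KT\log n})$. □
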